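# The Smallest Eigenvalue and the Boundary Error in Penalized Estimation of Heterogeneous Covariate Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariate effects that change smoothly across ordered subjects can be estimated by giving each subject its own coefficient vector and penalizing second differences. Existing error bounds for this approach depend on the smallest eigenvalue $\tau$ of the penalized Gram matrix, whose size has been assumed rather than derived. In this paper, we determine $\tau$ for $N$ subjects and $p$ independent standard Gaussian covariates, when $p\to\infty$, $N/p\to\infty$ and $\log N=o(p)$. For any positive tuning parameter $\lambda_2$, and with $m=N\lambda_2/p^4$,
$$\tau\sim\frac{\lambda_2}{p^4}\,\max_{w>0}\frac{w}{\exp(\sqrt2\,w^{1/4}+mw)-1}.$$
As $m\to0$, the constant tends to $\frac14\max_{y>0}y^4/(e^y-1)\approx1.195$. It rises to $27/4$ if the coefficients of only the first two and last two subjects are known. We also find the limiting ratio of the errors at an end subject and an interior subject, when $m$ has a finite limit and the data follow the Gaussian model for which the estimator is the posterior mean. This ratio runs from the classical value $4$ up to $e^3$ as the smoothing weakens. Both results extend to differences of any fixed order.

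**Keywords:** heterogeneity; penalization; smallest eigenvalue; boundary effect; threshold saturation

## 1. Introduction

The effect of a gene on a clinical outcome can depend on age or on another continuous trait. Varying-coefficient models [1] describe such dependence, and their minimax rates have been studied in sparse high-dimensional settings [2]. Luo, Zhang and Sun [3] proposed to sort the $N$ subjects by the trait, give each subject its own $p$ coefficients, and penalize the squared second differences along the ordering. A group Lasso term selects the covariates. Similar quadratic criteria underlie time-varying parameter regression [4] and Kalman smoothing.

Each subject contributes one observation and $p$ unknowns, so only the penalty can make the Gram matrix invertible. Both theorems of [3] rest on the smallest eigenvalue $\tau$ of the penalized matrix, and both assume $\lambda_2/\tau\to0$. Separately, the simulations in [3] show poorer estimates for the first and last subjects.

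In this study, we ask how large $\tau$ actually is and how much the end subjects lose. For many independent Gaussian covariates and a much larger number of subjects, the two questions have a common answer. One identity links the inverse of the penalized matrix at an end to its behavior in the interior. At spectral parameter zero, it gives the error at the ends. The point at which it ceases to be solvable gives $\tau$.

The problem is connected to several lines of research. Equivalent-kernel theory describes the boundary behavior of splines [5,6], in a regime where the design can be replaced by its average. Limiting spectral distributions and log-determinants have been obtained for random Riccati recursions [7] and random banded Gram operators [8]. Our interior formulas are of this type. Lehner's formula [9], intrinsic freeness [10] and their recent extension to singular values [11] describe extreme eigenvalues through variational problems. For the present matrix, such a problem has an unknown for every subject, and its solution is not constant near the ends.

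To our knowledge, the following results go beyond this work. First, we obtain the edge in closed form, throughout $\log N=o(p)$ and for every value of the tuning parameter. Second, we show that, for bounded $m$, it lies strictly below the interior edge. Finally, we obtain an explicit boundary error in a regime where averaging the design gives the wrong answer.

Several ideas in the proofs are borrowed. The shift argument comes from threshold saturation in spatially coupled codes [12,13]. We also use Gordon's inequality [14] in a multi-block form [15], adaptive interpolation [16], and IMS localization [17]. Computing one log-determinant in two ways follows the relation between filtering and smoothing errors in [18].

Section 2 gives the setting and the results, Section 3 evaluates the limits, and Section 4 concludes. The proofs are in Appendices A–D.

## 2. Materials and Methods

Consider the model
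$$y^n=X^n\beta^n+\varepsilon^n,\qquad n=1,\dots,N,$$
where $X^n$ is a row vector of $p$ covariates and $\beta^n\in\mathbb R^p$. Stack the coefficients as $\beta=(\beta^1,\dots,\beta^N)$, and let $Y=(y^n)_n$ and $\mathbf Z\beta=(X^n\beta^n)_n$. Fix an integer $k\ge1$, with $N>k$. Put $\Delta\beta^n=\beta^{n+1}-\beta^n$ and $\mathcal A\beta=(\Delta^k\beta^n)_{n\le N-k}$. For $k=2$, the criterion of [3] is
$$\frac1{2N}\|Y-\mathbf Z\beta\|^2+\lambda_1\sum_{j=1}^p\omega_j\|\beta_j\|+\frac{\lambda_2}2\|\mathcal A\beta\|^2, \tag{1}$$
where $\beta_j=(\beta_j^n)_n$ and the $\omega_j$ are weights. For $\lambda_2>0$, define
$$\Sigma=\frac1N\mathbf Z^\top\mathbf Z+\lambda_2\mathcal A^\top\mathcal A,\qquad \tau=\lambda_{\min}(\Sigma).$$
Let $\tau^\circ$ be the minimum of $\beta^\top\Sigma\beta/\|\beta\|^2$ over the nonzero $\beta$ that vanish at the first $k$ and last $k$ subjects. It takes the place of $\tau$ when the coefficients of these subjects are known.

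When $\tau>0$, let $\hat\beta=\Sigma^{-1}\mathbf Z^\top Y/N$. This minimizes (1) with $\lambda_1=0$, as in the re-estimation step of [3]. For that step, $p$ should be read as the number of relevant covariates.

**Proposition 1.** *The following hold for every design.*

*(a) If $N<kp$, then $\tau=0$. If $k=2$ and $p\ge2$, then $\tau\le20\lambda_2/(p-1)^4$.*

*(b) Let $\tau>0$. Over all pairs $(\beta,\varepsilon)$ with $\|\varepsilon\|^2/N+\lambda_2\|\mathcal A\beta\|^2\le\rho^2$, the smallest worst-case squared error of any estimator of $\beta$ is $\rho^2/\tau$, and $\hat\beta$ attains it.*

**Rationale.** Part (a) shows that the requirement $\lambda_2/\tau\to0$ in Condition (C3) of [3] cannot be met when $p\ge2$. Part (b) is a standard fact of optimal recovery [19]. It shows that $\tau$ measures the difficulty of the problem itself, so its true size matters for any method.

### 2.1. Computation

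All limits below involve the rescaled tuning parameter and one function:
$$m=\frac{N\lambda_2}{p^{2k}},\qquad \Phi(w)=\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac w{y^{2k}}\Big)dy=\frac{w^{1/(2k)}}{\sin(\pi/2k)}.$$
For $m\ge0$, define
$$t(m)=\max_{w>0}\frac{w}{e^{\Phi(w)+mw}-1},\qquad t^\circ(m)=\max_{w>0}\Big\{\frac1{m+\Phi'(w)}-w\Big\}. \tag{2}$$
Both functions are positive, continuous and decreasing. At zero,
$$t(0)=\sin^{2k}\!\Big(\frac\pi{2k}\Big)\max_{y>0}\frac{y^{2k}}{e^y-1},\qquad t^\circ(0)=\sin^{2k}\!\Big(\frac\pi{2k}\Big)(2k-1)^{2k-1}.$$
The first maximum is the peak of a Planck function. It is attained at the positive root of $y=2k(1-e^{-y})$.

### 2.2. Statistical Properties

We use the following conditions.

(G1) The $X_j^n$ are independent $N(0,1)$ variables.

(G2) $p\to\infty$, $N/p\to\infty$ and $\log N=o(p)$.

**Theorem 1.** *Assume (G1) and (G2), and let $\lambda_2>0$ depend on $N$ in any nonrandom way.*

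*(a) In probability,*
$$\frac{\tau}{\lambda_2\,p^{-2k}\,t(m)}\to1 .$$

*(b) If $m$ is bounded, the same holds with $\tau^\circ$ and $t^\circ$ in place of $\tau$ and $t$. Moreover, $t(m)<t^\circ(m)$ for every $m\ge0$.*

The proof is in Appendix C. Since $mt(m)\to1$ as $m\to\infty$, the order of $\tau$ is $\min(1/N,\lambda_2/p^{2k})$. The averaged matrix $E\Sigma$ has smallest eigenvalue $1/N$, which is the correct first-order value only when $m\to\infty$. Part (b) shows that $2k$ subjects out of $N$ change the leading constant.

**Remark 1.** *Some restriction on $\log N$ is necessary. Fix $m>0$ and suppose that $\log N/p\to\infty$. For fixed $T$ and $\delta$, with probability tending to one there are $\lceil Tp\rceil$ consecutive subjects with $|X_1^n|\le\delta$. A smooth bump in the first coefficient on these subjects gives $p^{2k}\tau/\lambda_2\le CT^{-2k}+\delta^2/m$. Hence $p^{2k}\tau/\lambda_2\to0$.*

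To compare individual subjects, we add one condition.

(G3) The $\varepsilon^n$ are $N(0,\sigma^2)$ and the entries of $\mathcal A\beta$ are $N(0,\sigma^2/(N\lambda_2))$. They are independent of one another and of the covariates.

The vectors $\beta^1,\dots,\beta^k$ are arbitrary. With a flat prior on them, $\hat\beta$ is the posterior mean. Let $R_n=E(\|\hat\beta^n-\beta^n\|^2\mid\mathbf Z)$. The leverage of subject $n$ is the $n$th diagonal entry of $\mathbf Z\Sigma^{-1}\mathbf Z^\top/N$.

**Theorem 2.** *Assume (G1)–(G3) and $m\to m_0\in[0,\infty)$. Let $x\in(0,1]$ solve*
$$m_0V=1-x,\qquad\text{where } V=\{2kx\sin(\pi/2k)\}^{2k}.$$
*If $\min(n,N-n)/p\to\infty$, then, in probability, the leverage of subject $n$ tends to $x$, $mR_n/\sigma^2\to x/V$, and*
$$\frac{R_1}{R_n},\ \frac{R_N}{R_n}\ \longrightarrow\ 1+\frac{e^{(2k-1)x}-1}{x}. \tag{3}$$

The proof is in Appendix D. The limit (3) increases with $x$. As $x\to0$, it tends to $2k$, the classical ratio of filtering to smoothing error. At $x=1$, it equals $e^{2k-1}$.

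## 3. Numerical Values

The tables evaluate the formulas above. They are not simulation results.

**Table 1.** Limits for weak smoothing ($m\to0$).

| $k$ | $p^{2k}\tau/\lambda_2$ | $p^{2k}\tau^\circ/\lambda_2$ | End-to-interior error ratio |
|---|---|---|---|
| 1 | 0.648 | 1 | 2.72 |
| 2 | 1.195 | 6.75 | 20.09 |
| 3 | 1.812 | 48.83 | 148.41 |

**Table 2.** Limits in Theorem 2 for $k=2$.

| Leverage $x$ | $m_0$ | $R_n/\sigma^2$ | $R_N/R_n$ |
|---|---|---|---|
| 0.10 | 140.6 | 1/9 | 4.50 |
| 0.25 | 3 | 1/3 | 5.47 |
| 0.50 | 1/8 | 1 | 7.96 |
| 0.75 | 1/81 | 3 | 12.32 |

For example, when the interior leverage is one half, the end subjects lose about twice the classical factor.

## 4. Discussion

We have determined the eigenvalue on which the theory of [3] rests, and linked it to the boundary effect observed there. Under (G1) and (G2) with bounded $m$, the worst-case error of any estimator is set by the two ends of the ordering. Higher-order penalties widen the gap between the ends and the interior, as Table 1 shows.

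The two theorems concern independent Gaussian covariates with $N/p\to\infty$, and the quadratic part of (1). We have not treated correlated or bounded covariates, or the effect of selecting covariates from the same data. The transition at $\log N\asymp p$ also remains open.

## Appendix A. Preliminary Results

**Proof of Proposition 1.** (a) The kernel of $\mathcal A$ has dimension $kp$, and $\mathbf Z$ has rank at most $N$. This gives the first claim. For the second, we may assume $N\ge2p$. Take a unit vector $v$ orthogonal to $X^1,\dots,X^{p-1}$, and put $\beta^n=(p-n)_+^2v$. Then $\mathbf Z\beta=0$, $\|\mathcal A\beta\|^2\le4(p-1)$ and $\|\beta\|^2\ge(p-1)^5/5$.

(b) Let $\mathbf K$ stack $\mathbf Z/\sqrt N$ and $\sqrt{\lambda_2}\mathcal A$, so that $\Sigma=\mathbf K^\top\mathbf K$. Then
$$\hat\beta-\beta=\Sigma^{-1}\mathbf K^\top\xi,\qquad \xi=(\varepsilon/\sqrt N,\,-\sqrt{\lambda_2}\mathcal A\beta), \tag{A1}$$
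and $\|\Sigma^{-1}\mathbf K^\top\|^2=1/\tau$. Conversely, let $\beta$ be an eigenvector for $\tau$ with $\|\beta\|^2=\rho^2/\tau$. The admissible pairs $(\beta,-\mathbf Z\beta)$ and $(-\beta,\mathbf Z\beta)$ both give $Y=0$. □

From now on, (G1) holds, $p$ is large, and the i.i.d. sequence $X^n$ is indexed by all integers. For an interval $I$ of integers and $s\ge0$, let $H_I(s)$ be the matrix of the form
$$\mathcal E_I(\beta)=p^{2k}\sum_{n,\,n+k\in I}\|\Delta^k\beta^n\|^2+\sum_{n\in I}\Big\{\frac{(X^n\beta^n)^2}m+s\|\beta^n\|^2\Big\}.$$
Thus $H:=H_{[1,N]}(0)=p^{2k}\Sigma/\lambda_2=N\Sigma/m$.

For $s>0$, let $G=H_I(s)^{-1}$, with diagonal $p\times p$ blocks $G_{nn}$, and let $g_n=\operatorname{tr}G_{nn}$. Let $\tilde G_{nn}$ be the same block after the term $(X^n\beta^n)^2/m$ is deleted, and put $q_n=X^n\tilde G_{nn}X^{n\top}$. We repeatedly use
$$v^\top G_{nn}v=\max_{\beta\neq0}\frac{(v^\top\beta^n)^2}{\mathcal E_I(\beta)},\qquad \frac{X^nG_{nn}X^{n\top}}m=\frac{q_n}{m+q_n}. \tag{A2}$$
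In Appendices A and B, the constants $c,C>0$ depend only on $k$ and on a compact subset of $(0,\infty)$ containing $s$. In particular, they do not depend on $m$.

**Lemma A1.** *Let $|I|\ge p$, and let $Q(\beta)=p^{2k}\sum\|\Delta^k\beta^n\|^2+\|\beta\|^2$, with all sums taken within $I$.*

*(a) We have $p\max_n\|\beta^n\|^2\le CQ(\beta)$, and $p^{2j}\sum_n\|\Delta^j\beta^n\|^2\le CQ(\beta)$ for $0\le j\le k$.*

*(b) Let $T\ge1$. Suppose that real sequences $\chi_i$ satisfy $\sum_i\chi_i^2\le1$ and $\sum_i|\Delta^j\chi_i|^2\le C(Tp)^{-2j}$ for $1\le j\le k$. Then, for $s>0$,*
$$\sum_i\mathcal E_I(\chi_i\beta)\le(1+C/T)\,\mathcal E_I(\beta).$$

**Proof.** (a) On a block of $p$ consecutive points, Newton's formula writes $\beta$ as a polynomial $P$ of degree less than $k$ plus a remainder. For $j<k$, the $j$th differences of the remainder are at most $Cp^{k-j-1/2}\|\Delta^k\beta\|$. Equivalence of norms on polynomials gives $\max_n\|\Delta^jP^n\|\le Cp^{-j-1/2}\|P\|$. Hence $\max_n\|\Delta^j\beta^n\|^2$ is at most $Cp^{-2j-1}$ times the value of $Q$ on the block. Now cover $I$ by blocks with bounded overlap, so that every $k+1$ consecutive points lie in one block.

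(b) The discrete Leibniz rule gives
$$\Delta^k(\chi\beta)^n=\chi(n+k)\Delta^k\beta^n+\sum_{j<k}\binom kj\Delta^{k-j}\chi(n+j)\,\Delta^j\beta^n .$$
Take $\chi=\chi_i$ and multiply by $p^k$. By (a), the squared norms of the last sum add up, over $n$ and $i$, to at most $CT^{-2}Q(\beta)\le CT^{-2}\mathcal E_I(\beta)$. Apply the triangle inequality. The other terms of $\mathcal E_I$ do not increase, because $\sum_i\chi_i^2\le1$. □

**Lemma A2.** *Let $|I|\ge p$, $n\in I$ and $s>0$.*

*(a) The norms of $G_{nn}$ and $\tilde G_{nn}$ are at most $C/p$. Also, $0\le\operatorname{tr}\tilde G_{nn}-g_n\le C/p$, $c\le g_n\le C$, and $Eq_n^2+Eq_n^{-2}\le C$.*

*(b) There are nonrandom numbers $a_p(s,m),b_p(s,m)\in[c,C]$ with the following property for $T\geq1$. If $n$ is at distance at least $Tp$ from both ends of $I$, then*
$$\|g_n-b_p\|_{L^2}+\|q_n-b_p\|_{L^2}\le C(T^{-1}+p^{-1/3}).$$
*The bound for $g_n$ remains valid if $\beta$ is restricted to vanish at the first and last $k$ points of $I$. If instead $n$ is an endpoint of $I$ and $|I|>Tp$, the displayed bound holds with $a_p$ in place of $b_p$.*

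**Proof.** (a) By (A2) and Lemma A1(a), $\|G_{nn}\|\le C/p$, even after any data terms are deleted. Deleting one such term changes $G_{nn}$ by a positive semidefinite matrix of rank at most one. It therefore changes $g_n$ by at most $C/p$.

Let $v$ be the projection of $X^{n\top}$ onto the orthogonal complement of the $X^j$ with $0<|j-n|\le p/4$. In the variational formula for $\tilde G_{nn}$, use $\beta^j=\chi(j)v$. Here $\chi$ is a smooth bump supported in $|j-n|\le p/4$, with $\chi(n)=1$. The remaining data terms vanish, so $q_n\ge c\|v\|^2/p$.

Given the other covariates, $\|v\|^2$ is chi-squared with at least $p/2$ degrees of freedom. Conditionally on them, $q_n$ has mean $\operatorname{tr}\tilde G_{nn}$ and variance at most $C/p$. The remaining bounds follow.

(b) Let $I_T$ consist of the points of $I$ within distance $Tp$ of $n$. We claim that
$$g_n^{I}\le g_n^{I_T}\le(1+C/T)\,g_n^{I}.$$
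The first inequality follows from $\mathcal E_{I_T}\le\mathcal E_I$. For the second, multiply a test sequence on $I_T$ by a smooth cutoff that equals one at $n$ and vanishes beyond distance $Tp/2$. Extend it by zero and apply Lemma A1(b). The same argument applies to the restricted form.

Define $b_p$ and $a_p$ as the decreasing limits of $Eg_n$ on $[n-Tp,n+Tp]$ and $[n-Tp,n]$, respectively, as $T\to\infty$. The expectations are within $C/T$ of these limits. Replacing one covariate vector changes $g_n^{I_T}$ by at most $C/p$, so the Efron–Stein inequality gives $\operatorname{Var}g_n^{I_T}\le CT/p$. Use these bounds with $\min(T,p^{1/3})$ in place of $T$. The bound for $q_n$ follows from its conditional mean and variance. □

Finally, let $A_K$ be the scalar $k$th difference matrix on $K$ points. For $W=(W_1,\dots,W_K)$, put
$$D(W)=\det\{A_K^\top A_K+p^{-2k}\operatorname{diag}W\},$$
and let $w^{(K)}$ denote $K$ copies of $w$. The matrix $A_K^\top A_K$ differs from a circulant by a matrix of rank at most $k$ and bounded norm. Since $\int_{-\pi}^\pi\log|2\sin(\omega/2)|\,d\omega=0$, it follows for $w>0$ that
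$$\lim_{K\to\infty}\frac pK\log D(w^{(K)})=\Phi_p(w):=\frac p{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac w{(2p\sin(\omega/2))^{2k}}\Big)d\omega. \tag{A3}$$
Dominated convergence gives $\Phi_p\to\Phi$ and $\Phi_p'\to\Phi'$. By monotonicity in $w$, all these limits are locally uniform on $(0,\infty)$.

## Appendix B. The Identity Linking the Ends to the Interior

Fix $m_0\in[0,\infty)$. For $s\ge0$, the function $V\mapsto V\{m_0+\Phi'(s+V)\}$ increases strictly from $0$ to $\infty$. Let $V(s)$ be the point where it equals one. Then $V(s)$ minimizes
$$\Phi(s+V)+m_0V-\log V-1$$
over $V>0$. Call the minimum $F(s)$. Define $b(s)$ and $a(s)>0$ by
$$b=\Phi'(s+V)=\frac1V-m_0,\qquad \log(m_0+a)+sa=F(s). \tag{A4}$$
Note that $F'=b$.

**Lemma A3.** *If $p\to\infty$ and $m\to m_0$, then $b_p(s,m)\to b(s)$ and $a_p(s,m)\to a(s)$ for each $s>0$.*

**Proof.** Put
$$F_K(s,m)=\frac1KE\log\det H_{[1,K]}(s)+\log m-2kp\log p .$$
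In this proof, $o(1)$ refers to the limit in which first $K\to\infty$ and then $p\to\infty$. We compute $F_K$ in two ways.

First, differentiation and (A2) give
$$\partial_sF_K=\bar b:=\frac1K\sum_nEg_n,\qquad \partial_mF_K=\frac1K\sum_nE\frac1{m+q_n}=\frac1{m+\bar b}+\frac{o(1)}{(1+m)^2}.$$
The last step uses Lemma A2 and the Cauchy–Schwarz inequality. It is uniform over $m>0$ and over compact sets of $s$.

For a continuous function $u(\mu)\in(0,1/\mu]$ on $[m,\infty)$, define
$$s(\mu)=s+\int_m^\mu u^2,\qquad U=\int_m^\infty u^2,\qquad \Lambda_\mu(y)=\frac1{\mu+y}+y\,u(\mu)^2 .$$
Suppose that $U$ is bounded independently of $K$ and $p$. Integrate the derivative of $F_K(s(\mu),\mu)-\log\mu$ over $[m,\infty)$. The data terms disappear as $\mu\to\infty$, so (A3) gives
$$F_K(s,m)=\Phi(s+U)+\log m+\int_m^\infty\Big\{\frac1\mu-\Lambda_\mu(\bar b)\Big\}d\mu+o(1), \tag{A5}$$
where $\bar b$ is evaluated at $(s(\mu),\mu)$. For the constant $\theta=1/U-m\ge0$, direct integration gives
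$$\log m+\int_m^\infty\Big\{\frac1\mu-\Lambda_\mu(\theta)\Big\}d\mu=mU-\log U-1. \tag{A6}$$

For an upper bound, choose $u=1/(\mu+b(s))$, so that $\theta=b(s)$ and $U\to V(s)$. The function $\Lambda_\mu$ is then minimized at $\theta$. Hence (A5) and (A6) give $F_K\le F(s)+o(1)$.

For a lower bound, let $s(\mu)$ solve the differential equation given by $u=1/(\mu+\bar b(s(\mu),\mu))$. We check that $U$ is bounded. While $s(\mu)\le s+1$, we have $\bar b\ge c$, so $s(\mu)$ cannot exceed $s+1$ before $\mu=m+c^2$. After that point, $u\le1/\mu$ gives $U\le1+c^{-2}$. Now $\Lambda_\mu$ is minimized at $\bar b$, and therefore
$$F_K\ge\Phi(s+U)+mU-\log U-1+o(1)\ge F(s)+o(1).$$

Thus $F_K=F(s)+o(1)$ for each $s>0$. Since $F_K$ is concave in $s$ and $F$ is differentiable, $\bar b=b(s)+o(1)$. Lemma A2 also gives $\bar b=b_p+o(1)$, which proves the first claim.

Second, we add one subject at a time. Delete from $\mathcal E_{[1,n]}$ the terms $s\|\beta^n\|^2$ and $(X^n\beta^n)^2/m$. Replacing the variable $\beta^n$ by $\Delta^k\beta^{n-k}$ has Jacobian one, so the remaining form has determinant $p^{2kp}\det H_{[1,n-1]}(s)$. Restoring the two terms yields
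$$\log\frac{\det H_{[1,n]}(s)}{\det H_{[1,n-1]}(s)}=2kp\log p-\log\det(I_p-s\tilde G_{nn})+\log\Big(1+\frac{q_n}m\Big).$$
By Lemma A2(a), the second term on the right equals $sg_n+O(1/p)$ for $n\ge p$. Also,
$$|\log(m+q_n)-\log(m+a_p)|\le|q_n-a_p|\,(q_n^{-1}+a_p^{-1}).$$
Take expectations, average over $n\le K$, and apply Lemma A2(b) at the endpoint. This gives
$$F_K=\log(m+a_p)+sa_p+o(1).$$
As $a_p\in[c,C]$ and $\log(m_0+a)+sa$ is strictly increasing in $a$, the second claim follows. □

## Appendix C. Proof of Theorem 1

In the next two lemmas, $m>0$ is fixed. Consider sequences supported on $[1,M]$ and extended by zero. Define
$$\mathcal L(\beta)=p^{2k}\sum_{n\ge1}\|\Delta^k\beta^n\|^2,\qquad \mathcal L^\circ(\beta)=p^{2k}\sum_{n\in\mathbb Z}\|\Delta^k\beta^n\|^2 .$$
The form $\mathcal L$ leaves the left end free. For either form, let $\Gamma$ be the inverse of the $M\times M$ matrix obtained by adding $\sum_nW_nf_n^2$ to its scalar version. We call $W$ a *$(z,w)$-profile* if
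$$0<W_1\le\dots\le W_M\le w,\qquad (z+W_n)(m+p\Gamma_{nn})\le1\quad\text{for all }n.$$

**Lemma A4.** *If $0<z<t(m)$, there is $w>0$ such that, for all large $p$ and every $M$, the form $\mathcal L$ has a $(z,w)$-profile. The same holds for $\mathcal L^\circ$ if $0<z<t^\circ(m)$.*

**Proof.** For $\mathcal L^\circ$, choose $w$ with $(z+w)(m+\Phi'(w))<1$, and take $W\equiv w$. Comparison with the same form on all of $\mathbb Z$ gives $p\Gamma_{nn}\le\Phi_p'(w)$, which suffices.

For $\mathcal L$, put $\varphi(y)=my-\log(1+y/z)$. The inequality $z<t(m)$ says that $\Phi(w)+\varphi(w)<0$ for some $w$. By (A3), for large $p$ there is $r\ge k$ with
$$p\log\frac{D(w^{(r+1)})}{D(w^{(r)})}+\varphi(w)<0. \tag{A7}$$

We need two facts about a nonnegative list $W$ of length $K$ that ends in $w^{(r)}$. First, the change of variable used in Appendix B gives $D(0,W)=D(W)=D(W,0)$. Second, it follows that
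$$\frac{D(W,w)}{D(W)}=1+w\max_{f\ne0}\frac{f_{K+1}^2}{p^{2k}\|A_{K+1}f\|^2+\sum_{n\le K}W_nf_n^2}\le\frac{D(w^{(r+1)})}{D(w^{(r)})}.$$
The inequality holds because entries added on the left only add nonnegative terms to the denominator.

Now minimize
$$\Psi(W)=p\log D(W_1,\dots,W_M,w^{(r)})+\sum_{n=1}^M\varphi(W_n)$$
over $0\le W_1\le\dots\le W_M\le w$. Suppose that a minimizer has $W_1=0$. The shifted list $W'=(W_2,\dots,W_M,w)$ is admissible, and the two facts bound $\Psi(W')-\Psi(W)$ by the left side of (A7). This contradicts minimality, so $W_1>0$.

Fix $n$, and let $j\le n$ be the first index with $W_j=W_n$. The entry $W_j$ can be decreased within the admissible set, so $\partial\Psi/\partial W_j\le0$. This reads
$$p\Gamma^*_{jj}+m\le\frac1{z+W_n},$$
where $\Gamma^*$ is the inverse of $p^{2k}A_{M+r}^\top A_{M+r}+\operatorname{diag}(W,w^{(r)})$. Restricting to sequences that vanish beyond $M$ gives $\Gamma_{jj}\le\Gamma^*_{jj}$.

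Finally, $W$ is nondecreasing. Shifting a scalar sequence one place to the left, and dropping its first entry, therefore cannot increase $\mathcal L(f)+\sum W_if_i^2$. The variational formula gives $\Gamma_{nn}\le\Gamma_{jj}$, which completes the proof. □

We use Gordon's inequality [14] in the following form. Let $\mathcal Y$ and $\mathcal Y'$ be continuous centered Gaussian processes indexed by $(\beta,u)$ in a product of compact sets. Suppose that the covariances of $\mathcal Y$ are at least those of $\mathcal Y'$, with equality whenever the two indices share the same $\beta$. Then, for continuous nonrandom $\psi$, the variable $\min_\beta\max_u(\mathcal Y+\psi)$ is stochastically at least as large as $\min_\beta\max_u(\mathcal Y'+\psi)$.

**Lemma A5.** *Fix $z,w,\epsilon>0$ and $T\ge1$. There is $c>0$ such that, for all large $p$, some $M\in[Tp,(T+2)p]$ has the following property. If $\mathcal L$ has a $(z,w)$-profile, then, with probability at least $1-e^{-cp}$,*
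$$\mathcal L(\beta)+\frac1m\sum_{n=1}^M(X^n\beta^n)^2\ge(z-\epsilon)\|\beta\|^2\quad\text{for all }\beta.$$
*The same holds for $\mathcal L^\circ$.*

**Proof.** The argument is the same for both forms. Here $C$ depends only on $k,m,z,w$. Take a small $\delta>0$, and put $\ell=\lceil\delta p\rceil$, $B=\lceil T/\delta\rceil$ and $M=B\ell$. It suffices to consider
$$\mathcal B=\{\beta:\|\beta\|=1,\ \mathcal L(\beta)\le z\}.$$

Split $[1,M]$ into $B$ blocks of length $\ell$. Let $\mathbf X_i$ be the $\ell\times p$ design matrix of block $i$. Put $v_i=\beta^{i\ell}$, and let $\bar\beta$ equal $v_i$ on block $i$. On $\mathcal B$, Lemma A1(a) gives $\sum_{n<M}\|\Delta\beta^n\|^2\le C/p^2$. Except on an event of exponentially small probability, $\|\mathbf X_i\|^2\le9p$ for all $i$. Telescoping and Cauchy–Schwarz then give
$$\|\beta-\bar\beta\|^2\le C\delta^2,\qquad \sum_n\{X^n(\beta^n-\bar\beta^n)\}^2\le9p\ell\sum_{n<M}\|\Delta\beta^n\|^2\le C\delta. \tag{A8}$$

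Let $u=(u_1,\dots,u_B)$, with $u_i\in\mathbb R^\ell$ and $\|u\|\le2(z+w)$. Let $\gamma_i\in\mathbb R$, $\zeta_i\in\mathbb R^\ell$ and $h_i\in\mathbb R^p$ be independent and standard Gaussian. Set $\psi=\mathcal L(\beta)-m\|u\|^2$ and
$$\mathcal Y=2\sum_i\big(u_i^\top\mathbf X_iv_i+\gamma_i\|u_i\|\|v_i\|\big),\qquad \mathcal Y'=2\sum_i\big(\|v_i\|\zeta_i^\top u_i+\|u_i\|h_i^\top v_i\big).$$
The difference of their covariances is
$$4\sum_i(\|u_i\|\|u_i'\|-u_i^\top u_i')(\|v_i\|\|v_i'\|-v_i^\top v_i').$$
It is nonnegative and vanishes when $\beta=\beta'$, so Gordon's inequality applies.

Except on an event of exponentially small probability,
$$\|\zeta_i\|\ge(1-\delta)\sqrt\ell,\qquad |h_i^\top h_j/p-1_{\{i=j\}}|\le\delta/B\quad\text{for all }i,j.$$
Put $V_i=z+W_{i\ell}$ and $\kappa_i=p\Gamma_{i\ell,i\ell}$, and choose $u_i=V_i\sqrt\ell\,\|v_i\|\,\zeta_i/\|\zeta_i\|$. This is admissible by (A8). We have
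$$2\|u_i\|h_i^\top v_i\ge-\kappa_i\|u_i\|^2-(h_i^\top v_i)^2/\kappa_i,\qquad V_i(m+\kappa_i)\le1.$$
It follows that
$$\mathcal Y'+\psi\ge\mathcal L(\beta)+(1-2\delta)\sum_iV_i\ell\|v_i\|^2-\sum_i\frac{(h_i^\top v_i)^2}{\kappa_i}. \tag{A9}$$

Consider the functionals $\beta\mapsto h_i^\top v_i/\sqrt{\kappa_i}$ in the inner product dual to $\mathcal L(\beta)+\sum_nW_n\|\beta^n\|^2$. Their Gram matrix has entries $\Gamma_{i\ell,j\ell}\,h_i^\top h_j/\sqrt{\kappa_i\kappa_j}$. Each entry is within $\delta/B$ of the corresponding entry of the identity. The last sum in (A9) is therefore at most
$$(1+\delta)\Big\{\mathcal L(\beta)+\sum_nW_n\|\beta^n\|^2\Big\}.$$
By monotonicity of $W$ and (A8), the first sum is at least $z+\sum_nW_n\|\beta^n\|^2-C\delta$. Hence $\min_{\beta\in\mathcal B}\max_u(\mathcal Y'+\psi)\ge z-C\delta$. By Gordon's inequality, the same bound holds for $\mathcal Y$, up to an exponentially small probability.

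With probability exponentially close to one, $\max_i|\gamma_i|\le\delta\sqrt\ell$. The terms containing $\gamma_i$ then contribute at most $C\delta$. Since $2u_i^\top\mathbf X_iv_i-m\|u_i\|^2\le\|\mathbf X_iv_i\|^2/m$, we obtain
$$\mathcal L(\beta)+\frac1m\sum_n(X^n\bar\beta^n)^2\ge z-C\delta\quad\text{on }\mathcal B.$$
Use (A8) and the triangle inequality to replace $\bar\beta$ by $\beta$, and take $\delta$ small. □

**Proof of Theorem 1.** By passing to subsequences, assume $m\to m_0\in[0,\infty]$. Suppose first that $m_0<\infty$. We must show that $\lambda_{\min}(H)\to t(m_0)$ in probability, and likewise for the restricted form and $t^\circ$.

*Lower bounds.* The matrix $H$ decreases as $m$ increases, and $t,t^\circ$ are continuous. It therefore suffices to treat a fixed $m>0$.

Fix $0<z<t(m)$, $\epsilon>0$ and $T\ge1$. By Lemmas A4 and A5, with probability at least $1-2Ne^{-cp}\to1$, the inequality of Lemma A5 holds on every window of $M$ consecutive subjects, in both orientations.

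Choose a smooth partition $\sum_i\chi_i^2=1$ as in Lemma A1(b), with supports shorter than $Tp$. Since $N/p\to\infty$, each support lies in a window that starts at one end of that support and stops at least $k$ subjects short of the boundary on the other side. On this window, $\mathcal L(\chi_i\beta)$ is at most the full penalty of $\chi_i\beta$. Lemma A1(b) with $s=1$ gives
$$(1+z-\epsilon)\|\beta\|^2\le\sum_i\mathcal E_{[1,N]}(\chi_i\beta)\le(1+C/T)\,(\beta^\top H\beta+\|\beta\|^2).$$
Since $z$, $\epsilon$ and $T$ are arbitrary, this proves the lower bound in (a). If $\beta$ vanishes at the first and last $k$ subjects, the penalty of each $\chi_i\beta$ equals $\mathcal L^\circ(\chi_i\beta)$ on a window containing its support. The same argument then proves the lower bound in (b).

*Upper bounds.* Suppose that, for some $z_1>t(m_0)$, the event $\lambda_{\min}(H)\ge z_1$ has probability bounded away from zero along a subsequence. By Lemmas A2 and A3, we can choose realizations in this event for which
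$$g_N(s)\to a(s),\qquad g_{\lfloor N/2\rfloor}(s)\to b(s)\qquad\text{for every rational }s>0.$$
Both functions on the left have the form $\int\nu(d\lambda)/(\lambda+s)$, with $\nu$ a positive measure on $[z_1,\infty)$. They are analytic on $\operatorname{Re}s>-z_1$ and locally bounded there by a multiple of their values at $s=1$.

By Vitali's theorem, $a$ and $b$ extend analytically to this half-plane. The extensions are nonincreasing on $(-z_1,\infty)$, and hence positive there. Put $V=1/(m_0+b)$ and $w=(\Phi')^{-1}(b)$. These are positive and real analytic on the same interval. Thus the identities
$$w=s+V,\qquad \log(m_0+a)+sa=\Phi(w)+m_0V-\log V-1, \tag{A10}$$
which hold for $s>0$ by (A4), hold for all $s>-z_1$.

Take $s=-z$ with $t(m_0)<z<z_1$, so that $V=w+z$. For every $a>0$,
$$\log(m_0+a)-za\le m_0z-\log z-1.$$
Hence (A10) gives $\Phi(w)+m_0w\le\log(1+w/z)$. By (2), this implies $z\le t(m_0)$, a contradiction.

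For the restricted form, suppose instead that $z_1>t^\circ(m_0)$, and continue only $b$. The first identity in (A10) gives $z=1/(m_0+\Phi'(w))-w\le t^\circ(m_0)$ for every $z\in(0,z_1)$. This is again a contradiction.

*The case $m_0=\infty$.* We have
$$mt(m)=\max_{y>0}\frac{y}{e^{y+\Phi(y/m)}-1}\to1.$$
The quantity $N\tau=m\lambda_{\min}(H)$ is nondecreasing in $m$, so the lower bound for large fixed $m$ gives $N\tau\ge1-o_P(1)$. A constant test sequence gives $N\tau\le N^{-1}\sum_n(X_1^n)^2\to1$.

*Strict inequality.* Let $\phi(w)=\Phi(w)+mw-\log(1+w/t(m))$. This function is positive for small $w>0$ and vanishes at a maximizer in the definition of $t(m)$. Hence $\phi'(w)<0$ for some $w$. At that point,
$$t(m)<\frac1{m+\Phi'(w)}-w\le t^\circ(m).\qquad\square$$

## Appendix D. Proof of Theorem 2

Under (G3), the vector $\xi$ in (A1) has covariance $(\sigma^2/N)I$. The conditional covariance of $\hat\beta-\beta$ is therefore $\sigma^2(N\Sigma)^{-1}=\sigma^2H^{-1}/m$. Thus
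$$mR_n/\sigma^2=\operatorname{tr}(H^{-1})_{nn},$$
and the leverage of subject $n$ is $X^n(H^{-1})_{nn}X^{n\top}/m$.

By Theorem 1, with probability tending to one, $H\succeq t(m_0)I/2$. On this event, for $s>0$,
$$(H+sI)^{-1}\preceq H^{-1}\preceq\{1+2s/t(m_0)\}(H+sI)^{-1}.$$
Apply Lemmas A2 and A3 together with (A2), and then let $s\downarrow0$. The solutions of (A4) are continuous at zero. Hence $mR_n/\sigma^2\to b(0)$ in the interior, the same quantity tends to $a(0)$ at both ends, and the interior leverage tends to
$$x:=\frac{b(0)}{m_0+b(0)}.$$

Write $V=V(0)$. By (A4), $x=V\Phi'(V)=\Phi(V)/(2k)$ and $m_0V=1-x$. These are the equations in the theorem, and $b(0)=x/V$. Moreover,
$$\log\{m_0+a(0)\}=\Phi(V)+m_0V-\log V-1=(2k-1)x-\log V.$$
It follows that $a(0)=\{e^{(2k-1)x}-1+x\}/V$. Dividing by $b(0)$ gives (3). □
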